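\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{assu}[thm]{Assumption}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\tb}{\tilde{\beta}}
\newcommand{\IC}{\mathbb{I}_C}
\newcommand{\fn}{\bigl||f_c|^p\bigr|_V^{2/p}}

\title{MCMC error bounds under a geometric drift condition:\\ a short proof without convergence rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the bound of {\L}atuszy\'nski and Niemiro on the mean square error of a Markov chain average of a possibly unbounded function. The original proof rests on Baxendale's quantitative convergence theorem, and through it on splitting, renewal theory and complex analysis. We replace all of this by a telescoping sum for the Poisson equation. The resulting bound has closed-form constants and needs no aperiodicity. It implies the original one for every initial distribution, all admissible exponents and every version of Baxendale's constants. The bounds with burn-in and the confidence intervals are recovered too, also without a convergence theorem.
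\end{abstract}

\noindent\textbf{AMS subject classifications:} Primary 60J10, 65C05.

\noindent\textbf{Keywords:} MCMC estimation, mean square error, drift condition, Poisson equation, confidence intervals.

\section{Introduction}

Let $\pi$ be a probability distribution on a space $\X$, and suppose that we need the value of
\[ I=\int_{\X}f(x)\,\pi(dx). \]
Markov chain Monte Carlo (MCMC) runs a chain $(X_n)_{n\ge0}$ whose kernel $P$ preserves $\pi$ and, after a burn-in of $t$ steps, returns
\[ \hat I_{t,n}=\frac1n\sum_{i=t}^{t+n-1}f(X_i). \]
Assuming a drift condition towards a small set, {\L}atuszy\'nski and Niemiro \cite[Theorem 3.1]{LN} bounded the mean square error of $\hat I_{0,n}$ explicitly, with $f$ allowed to be unbounded. From this they obtained values of $t$ and $n$ for which
\begin{equation}\label{conf}
\mathbb P(|\hat I_{t,n}-I|\le\varepsilon)\ge1-\alpha .
\end{equation}
Our aim is to prove their theorem from first principles.

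The argument in \cite{LN} expands the square and estimates each covariance separately; see also \cite[Appendix B]{BMS}. The expansion is elementary. The difficulty lies in the estimate, which is Baxendale's theorem \cite{Bax} that $P^n$ approaches $\pi$ in $V$-norm with an explicit error $M\gamma^n$. The proof of that theorem uses the qualitative theory of geometric ergodicity, the split chain, the first-entrance last-exit decomposition, and a quantitative form of Kendall's renewal theorem obtained from a zero-free disc for a generating function. The reversible versions also use the spectral theorem.

{\L}atuszy\'nski, Miasojedow and Niemiro \cite{LMN} later showed that mean square errors can be bounded without convergence rates or aperiodicity. They combine regeneration with Kac's theorem, the two Wald identities, Lorden's inequality and second moment bounds for tours. Their bound has a better leading constant than ours. Its form differs from that in \cite{LN}, since its remainder terms do not vanish for a stationary start.

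Our tool is the classical solution of the Poisson equation as the potential of the residual kernel, see Nummelin \cite{Num}. Drift bounds for solutions are due to Glynn and Meyn \cite{GM}, and computable versions to Herv\'e and Ledoux \cite{HL} and to Glynn, Lin and Liu \cite{GLL}. We claim no novelty for this construction, and we prove the few lines of it that we use.

The point of this note is that the construction suffices for the whole theorem of \cite{LN}, constants included. We keep the expansion of the square, but use the fact that it involves only the partial sums $\sum_{k<m}P^kg$ of centred functions $g$. These telescope, whether or not $P^k$ converges. In Section \ref{sec:drift} we bound them by one constant $A$. In Section \ref{sec:mse} we apply that bound twice and obtain the theorem. Baxendale's $M$ and $\gamma$ enter only as numbers given by formulas, which are compared with $A$ in the Appendix. Section \ref{sec:conf}, which is not needed for the main theorem, treats burn-in and (\ref{conf}). Section \ref{sec:toy} gives a numerical example.

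\subsection{Notation and Basic Definitions}

All sets and functions are measurable. For a nonnegative kernel $Q$, a measure $\mu$ and a function $g$ we write $\mu g=\int g\,d\mu$, $Qg(x)=\int g(y)Q(x,dy)$ and $\mu Q=\int Q(x,\cdot)\mu(dx)$. Given $V\ge1$, put
\[ |g|_V=\sup_x\frac{|g(x)|}{V(x)},\qquad \|\mu_1-\mu_2\|_V=\sup_{|g|\le V}|\mu_1g-\mu_2g|. \]
Throughout, $\pi P=\pi$, $X_0\sim\pi_0$, the function $f$ is $\pi$-integrable, and
\[ f_c=f-\pi f,\qquad MSE(\hat I_{t,n})=E(\hat I_{t,n}-I)^2,\qquad \Delta=\min\{\pi_0V,\|\pi_0-\pi\|_V\}. \]
Sums over $k<m$ start at $k=0$.

\section{The Drift Condition and Preliminary Lemmas}\label{sec:drift}

The hypotheses are those of \cite{Bax,LN}.

\begin{assu}\label{ass}
There are a set $C$, a probability measure $\nu$, a function $V:\X\to[1,\infty)$ and constants $\tb>0$, $0<\lambda<1$, $K<\infty$ such that:
\begin{itemize}
\item[(A.1)] $P(x,\cdot)\ge\tb\nu(\cdot)$ for $x\in C$;
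\item[(A.2)] $PV\le\lambda V$ off $C$, and $PV\le K$ on $C$;
\item[(A.3)] $\tb\nu(C)\ge\beta$ for some $\beta>0$.
\end{itemize}
\end{assu}

Condition (A.3) will serve only to define $M$ and $\gamma$. The set $C$ is nonempty, as otherwise $1\le P^mV\le\lambda^mV$ for all $m$. Hence $K\ge1$, $\tb\le1$ and $\nu V\le K/\tb$. Our constants are
\begin{equation}\label{const}
\kappa=\frac{K-\lambda}{1-\lambda}\ge1,\qquad A=\frac{\kappa+2K/\tb}{1-\lambda}.
\end{equation}

\begin{lemma}\label{lem:moment}
Under (A.1) and (A.2), $P^mV\le\kappa V$ for all $m\geq0$, and $\pi V\le\kappa\,\pi(C)$. In particular $\pi(C)\ge1/\kappa$.
\end{lemma}

\begin{proof}
Since $V\ge1$, (A.2) gives
\begin{equation}\label{drift}
PV\le\lambda V+(K-\lambda)\IC .
\end{equation}
By iteration $P^mV\le\lambda^mV+(1-\lambda^m)\kappa\le\kappa V$. By stationarity $\pi(V\wedge j)\le\pi\bigl((\lambda^mV+\kappa)\wedge j\bigr)$, and letting $m\to\infty$ and then $j\to\infty$ shows that $\pi V<\infty$. Now integrate (\ref{drift}) against $\pi$.
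\end{proof}

The next lemma takes the place of the convergence theorem.

\begin{lemma}[Partial Sums]\label{lem:sums}
Under (A.1) and (A.2), if $|g|\le V$ and $\pi g=0$, then
\[ \Bigl|\sum_{k<m}P^kg\Bigr|\le AV\qquad\text{for all }m\ge1. \]
\end{lemma}

\begin{proof}
Define a nonnegative kernel and a positive function by
\begin{equation}\label{Q}
Q(x,\cdot)=P(x,\cdot)-\tb\,\IC(x)\nu(\cdot),\qquad W=\frac{V-1+K/\tb}{1-\lambda}.
\end{equation}
Adding the relations
\[ Q(V-1)\le P(V-1)\le\lambda V-1+K\IC,\qquad Q(K/\tb)=K/\tb-K\IC \]
gives $QW\le W-V$, and therefore $\sum_{k\ge0}Q^kV\le W$. So $h=\sum_{k\ge0}Q^kg$ converges absolutely, $|h|\le W$, and
\[ h=g+Qh=g+Ph-\tb\,(\nu h)\,\IC . \]
Integrate against $\pi$. As $\pi W<\infty$, $\pi g=0$ and $\pi(C)>0$, we find $\nu h=0$. Thus $g=h-Ph$ and the sum telescopes. By Lemma \ref{lem:moment},
\[ \Bigl|\sum_{k<m}P^kg\Bigr|=|h-P^mh|\le W+P^mW\le\frac{(1+\kappa)V+2(K/\tb-1)}{1-\lambda}\le AV. \qedhere \]
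\end{proof}

\begin{remark}
The existence of $\pi$ need not be assumed. The bound $\sum_kQ^kV\le W$ did not use $\pi$, and it shows that $\mu=\sum_k\nu Q^k$ is a finite measure. We have $\mu P=\mu+(\tb\mu(C)-1)\nu$, and comparing total masses gives $\mu P=\mu$. Uniqueness follows from Lemma \ref{lem:sums}, by which $m^{-1}\sum_{k<m}P^kg\to\pi g$ for bounded $g$.
\end{remark}

From now on $(M,\gamma)$ is any pair given by the formulas of \cite{Bax}, in the general, the reversible or the reversible positive version. The following lemma is an inequality between explicit numbers. It is read off from the formula for $M$ in the Appendix.

\begin{lemma}\label{lem:compare}
Every such pair satisfies $\kappa A\le M\gamma/(1-\gamma)$.
\end{lemma}

Finally, for $r>1$ Jensen's inequality gives $PV^{1/r}\le(PV)^{1/r}$. So, as noted in \cite{LN}, (A.2) remains true with $V^{1/r},\lambda^{1/r},K^{1/r}$ in place of $V,\lambda,K$, and the lemmas apply to these parameters too. We denote the corresponding constants by $\kappa_r$, $A_r$, $M_r$ and $\gamma_r$.

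\section{MSE Bounds}\label{sec:mse}

\begin{thm}[MSE Bound]\label{thm:main}
Assume (A.1) and (A.2). For all $n\geq1$, $p\ge2$ and $r\in[\frac p{p-1},p]$,
\begin{equation}\label{main}
MSE(\hat I_{0,n})\le\frac{\fn}{n}\,2A_r\Bigl(\pi V+\frac{\kappa A\Delta}{n}\Bigr).
\end{equation}
\end{thm}

By Lemma \ref{lem:compare}, $A_r\le M_r\gamma_r/(1-\gamma_r)$ and $\kappa A\le M/(1-\gamma)$. Substituting these into (\ref{main}) gives the main theorem of \cite{LN}.

\begin{cor}[{\cite[Theorem 3.1]{LN}}]\label{cor:LN}
Under Assumption \ref{ass}, for the same $n$, $p$ and $r$,
\[ MSE(\hat I_{0,n})\le\frac{\fn}{n}\Bigl(1+\frac{2M_r\gamma_r}{1-\gamma_r}\Bigr)\Bigl(\pi V+\frac{M\min\{\pi_0V,\|\pi_0-\pi\|_V\}}{n(1-\gamma)}\Bigr). \]
\end{cor}

\begin{remark}
Lemma \ref{lem:sums} and Theorem \ref{thm:main} also cover chains for which $P^n$ does not converge. An example is the deterministic flip on $\{0,1\}$ with $C=\{0\}$ and $V(x)=1+x$.
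\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The claim is trivial if $f_c=0$ or if the right side is infinite. So we may assume that $\pi_0V<\infty$ and, by scaling, that $||f_c|^p|_V=1$. Then $|f_c|\le V^{1/p}$, and each $f_c(X_i)$ is square integrable.

Put $u_m=\sum_{k<m}P^kf_c$. Since $r\le p$, Lemma \ref{lem:sums} for $V^{1/r}$ gives $|u_m|\le A_rV^{1/r}$. Since $1/p+1/r\le1$, it follows that $|f_cu_m|\le A_rV$. Expand the square and condition each product on the earlier of its two times:
\begin{equation}\label{square}
n^2MSE(\hat I_{0,n})=\sum_{i<n}\pi_0P^i\bigl(2f_cu_{n-i}-f_c^2\bigr)\le2A_r\sum_{i<n}\pi_0P^iV .
\end{equation}
The last sum equals $n\pi V+\pi_0v$, where $v=\sum_{i<n}P^i(V-\pi V)$. As $|V-\pi V|\le\max\{V,\pi V\}\le\kappa V$, a second use of Lemma \ref{lem:sums} gives $|v|\le\kappa AV$. Moreover $\pi v=0$, so $\pi_0v=(\pi_0-\pi)v$. Hence $\pi_0v\le\kappa A\Delta$.
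\end{proof}

\begin{remark}
Constants from any other convergence theorem can still be used. Suppose $\|P^k(x,\cdot)-\pi\|_V\le M\gamma^kV(x)$ is known for some $M$ and $\gamma<1$, and likewise for $V^{1/r}$. Summing geometric series gives
\[ |2u_m-f_c|\le\Bigl(1+\frac{2M_r\gamma_r}{1-\gamma_r}\Bigr)V^{1/r},\qquad |v|\le\frac{MV}{1-\gamma}, \]
and the identity in (\ref{square}) yields Corollary \ref{cor:LN} with those constants. This is in essence the route taken in \cite{LN}.
\end{remark}

\section{Burn-in and Confidence Estimation}\label{sec:conf}

The burn-in bound \cite[Corollary 3.6]{LN} contains a factor $\gamma^t$, which seems to call for a convergence theorem. However, Lemma \ref{lem:compare} leaves a factor $\kappa_r$ to spare in the leading term. It is therefore enough to dominate the law of $X_i$ by $\kappa_r\pi$, up to a geometrically small remainder.

\begin{thm}[Burn-in]\label{thm:burn}
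Under Assumption \ref{ass}, let $X_0=x$ and let $n,p,r$ be as in Theorem \ref{thm:main}. For every $t\ge0$,
\[ MSE(\hat I_{t,n})\le\frac{\fn}{n}\,\frac{2M_r\gamma_r}{1-\gamma_r}\Bigl(\pi V+\frac{M\gamma^tV(x)}{n(1-\gamma)}\Bigr). \]
\end{thm}

The bound in \cite{LN} has $M^2$ in place of $M$. It follows from this one, since $M\ge1$ by (\ref{Mlower}) below.

\begin{cor}[{\cite[Theorem 4.1]{LN}}]\label{cor:conf}
Under Assumption \ref{ass}, put
\[ B=\frac{\fn}{\varepsilon^2\alpha}\Bigl(1+\frac{2M_r\gamma_r}{1-\gamma_r}\Bigr),\qquad b=B\,\pi V. \]
Take either $t=0$ and $c=BM\Delta/(1-\gamma)$, or $X_0=x$, any $t\geq0$ and $c=BM^2\gamma^tV(x)/(1-\gamma)$. Then (\ref{conf}) holds whenever $n\ge(b+\sqrt{b^2+4c})/2$.
\end{cor}

\begin{proof}[Proof of Theorem \ref{thm:burn}]
Let $Q$ be the kernel in (\ref{Q}). Every probability measure $\mu$ satisfies $\mu P\le\mu Q+\tb\nu$, while $\bar\pi=\pi/\pi(C)$ satisfies $\bar\pi=\bar\pi Q+\tb\nu$. By induction on $i$,
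\begin{equation}\label{dom}
P^i(x,\cdot)\le\bar\pi+Q^i(x,\cdot)\le\kappa_r\pi+Q^i(x,\cdot),
\end{equation}
where the last step is Lemma \ref{lem:moment} for $V^{1/r}$. (A renewal form of this estimate appears in \cite[Proposition 2.3]{GLL}.)

To bound $Q^iV$ we use a fractional power of $V$, as in the regeneration time bounds of Roberts and Tweedie \cite{RT} and Jerison \cite[Theorem 1.7]{Jer}. Let $\alpha_1$ and $D$ be as in the Appendix, where we also check that $\gamma>\lambda$ and $0<D\le1$. Choose $a\in(0,1)$ with $\lambda^a=\gamma$. By Jensen's inequality $QV^a\le\gamma V^a$ off $C$. On $C$ we have $Q1=1-\tb$ and $QV\le K-\tb$. So on $C$, either $\tb=1$ and $QV^a=0=\gamma(1-D)$, or
\[ QV^a\le(1-\tb)\Bigl(\frac{K-\tb}{1-\tb}\Bigr)^a=(1-\tb)\gamma^{1-\alpha_1}=\gamma(1-D). \]
Thus $QV^a\le\gamma V^a-\gamma D\,\IC$ everywhere. Also $QV\le\gamma V+K\IC$, so the function $U=V+KV^a/(\gamma D)$ satisfies $QU\le\gamma U$. By (\ref{Mlower}), $U\le(1+K)V/(\gamma D)\le MV$. Hence $Q^iV\le Q^iU\le M\gamma^iV$, and (\ref{dom}) gives
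\[ P^iV(x)\le\kappa_r\bigl(\pi V+M\gamma^iV(x)\bigr). \]
Insert this in (\ref{square}) with $\pi_0=P^t(x,\cdot)$, sum the geometric series, and use $\kappa_rA_r\le M_r\gamma_r/(1-\gamma_r)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:conf}]
In both cases $MSE(\hat I_{t,n})\le\varepsilon^2\alpha\,(b/n+c/n^2)\le\varepsilon^2\alpha$. Apply Chebyshev's inequality.
\end{proof}

\section{A Toy Example}\label{sec:toy}

Consider the contracting normals chain $P(x,\cdot)=N(x/2,3/4)$ with the choices made in \cite[Section 5]{LN}:
\[ f(x)=x,\qquad V(x)=1+x^2,\qquad C=[-1.6226,1.6226],\qquad X_0=0. \]
The formulas given there yield $\lambda\approx0.6629$, $K\approx2.4082$ and $\tb\approx0.3439$. Moreover $\pi V=2$, $|f_c^2|_V=1$ and $\Delta\le1$. From (\ref{const}) we get $A_2\approx69.9$ and $\kappa A\approx294.6$, so Theorem \ref{thm:main} with $p=r=2$ gives
\[ MSE(\hat I_{0,n})\le\frac{140}{n}\Bigl(2+\frac{295}{n}\Bigr). \]
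For $\varepsilon=\alpha=0.1$, condition (\ref{conf}) therefore holds with $t=0$ and $n=2.81\cdot10^5$. From the same information, and after optimising $\gamma$ and $\gamma_2$, \cite[Table 1, setting 2]{LN} requires $n=1.01\cdot10^8$. Both figures are conservative: the empirical value reported there is $811$.

\section{Concluding Remarks}

The error bounds of \cite{LN} do not depend on the rate at which $P^n$ converges. The main theorem needs only bounded partial sums, and these follow from the one-step inequality $QW\le W-V$.

We chose the constants to keep the proof short. When the smallest leading constant matters, the regeneration bounds of \cite{LMN} remain preferable.

\appendix
\section{Formulas for $\rho$ and $M$, and Proof of Lemma \ref{lem:compare}}

We restate the definitions of \cite[Section 2]{Bax} and \cite[Appendix A]{LN} in a compact form. Each version specifies a number $\rho<1$ and allows any $\gamma\in(\rho,1)$.

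In the \emph{atomic case} $\tb=1$, put $R_0=1/\lambda$, $D=1$ and $\alpha_2=0$. In the \emph{nonatomic case} $\tb<1$, put\footnote{The denominator $1-\tb$ in $\alpha_1$ is that of \cite{Bax}. It is misprinted as $1-\beta$ in the preprint of \cite{LN}.}
\begin{gather*}
\alpha_1=1+\frac{\log[(K-\tb)/(1-\tb)]}{\log\lambda^{-1}}\ge1,\qquad \alpha_2=1+\frac{\log\tilde K}{\log\lambda^{-1}}\ge1,\\
R_0=\min\{\lambda^{-1},(1-\tb)^{-1/\alpha_1}\},\qquad D=1-(1-\tb)\gamma^{-\alpha_1},
\end{gather*}
where $\tilde K$ is $K/\tb$ or another upper bound for $\nu(C)+\int_{C^c}V\,d\nu$. With $H=(K\gamma-\lambda)/(\gamma-\lambda)$,
\begin{equation}\label{M}
\begin{split}
M={}&\frac{\tb H}{\gamma^{1+\alpha_2}D^2}\Bigl(\frac{\max(\lambda,K-\lambda)}{1-\lambda}+\frac{KK_*}{\gamma}\Bigr)\\
&+\frac{\max(\lambda,K-\lambda/\gamma)}{\gamma-\lambda}+\frac{\gamma^{-\alpha_2}\lambda(K-1)}{(1-\lambda)(\gamma-\lambda)D}+M'.
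\end{split}
\end{equation}
Here $M'=0$ in the atomic case, and otherwise
\[ M'=\frac{H(\tb-D)}{\gamma^{\alpha_2}(1-\gamma)D^2}+\frac{K(H-\tb)}{\gamma^2D}+\frac{\kappa-\tb}{1-\gamma}\Bigl(\gamma^{-\alpha_2}-\frac D{\tb}\Bigr). \]
The versions differ only in $\rho$ and $K_*$.

\paragraph{General operators.}
In the atomic case $R=R_0$ and $L=KR$. In the nonatomic case $R$ is a certain point of $(1,R_0)$ and $L=\tb R^{\alpha_2}/(1-(1-\tb)R^{\alpha_1})$. In both cases $L\ge R$, so $N=(L-1)/(R-1)\ge1$. The function
\[ \varphi(s)=\frac{8N(s-1)}{e^2s\log^2(R/s)} \]
increases from $0$ to $\infty$ on $(1,R)$. One defines $\rho$ by $\varphi(1/\rho)=\beta$, and
\[ K_*=\frac{\gamma}{1-\gamma}\cdot\frac{2\beta+2(\log N)/\log(R\gamma)-\varphi(1/\gamma)}{\beta-\varphi(1/\gamma)}. \]

\paragraph{Self-adjoint operators.}
Here $1/\rho$ is a certain point of $(1,R_0]$, equal to $R_0$ for positive operators, and $K_*=1+\tb^{1/2}/(\gamma-\rho)$.

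\begin{proof}[Proof of Lemma \ref{lem:compare}]
In every version $\gamma>\rho\ge1/R_0\ge\max\{\lambda,1-\tb\}$. Hence $0<D\le\tb$ and
\[ H=K+\frac{\lambda(K-1)}{\gamma-\lambda}\ge K+\frac{\lambda(K-1)}{1-\lambda}=\kappa. \]
Also $K_*\ge2\gamma$. For general operators this holds because $0<\varphi(1/\gamma)<\beta$, so that the second fraction in $K_*$ is at least $2$. For self-adjoint operators it holds because $\gamma-\rho\le\tb\le\tb^{1/2}$.

All terms of (\ref{M}) are therefore nonnegative. Keeping only the first line, we get
\begin{equation}\label{Mlower}
M\gamma\ge\frac{\kappa(\kappa+2K)}{D}\ge\frac{\kappa(\kappa+2K)}{\tb}\ge(1-\lambda)\kappa A\ge(1-\gamma)\kappa A,
\end{equation}
as claimed.
\end{proof}

\end{document}
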